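# Tight Limits on Likelihood-Free Planning in POMDPs with Continuous Observation Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted sparse tree search is near-optimal in POMDPs with continuous observations, provided that it can evaluate the observation density and that its budget grows with a bound $K$ on a Rényi divergence. This work determines what can be guaranteed when either provision is removed. Let $N$ be the number of action sequences and let $\kappa=\min(K,\sqrt N)$. With exact belief updates and any finite simulation budget, the best fraction of the optimal value that a likelihood-free planner can guarantee is asymptotically $1/\kappa+\kappa/N$. Without a divergence bound it is asymptotically $2/\sqrt N$, whether or not likelihoods are available. When $\kappa$ is a power of the number of actions, our upper and lower bounds differ by at most $1/N$. The planner that attains these fractions builds no search tree. It selects actions in proportion to the returns of random rollouts.

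## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) has to judge each action partly by what it will reveal. Online solvers such as POMCP [Silver and Veness, 2010] and DESPOT [Ye et al., 2017] make this judgment from a simulator alone. This is attractive because a sensor is often much easier to simulate than to describe by a density.

Continuous observations defeat these solvers, since no simulated observation ever recurs. Lim, Tomlin and Sunberg [2020] isolate the problem with two algorithms. Partially observable sparse sampling (POSS) uses only the simulator and converges to the QMDP approximation, which pretends that the state is about to be revealed. Its weighted counterpart (POWSS) also evaluates the observation density. Their Theorem 3 states that POWSS, run with exact belief updates, comes within any $\epsilon$ of the optimal value. The width it needs depends on the sensor only through a bound $K$ on the Rényi divergence between posterior and prior.

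This raises the question of how much of the theorem survives without the density, or without the divergence bound. The failure of POSS concerns only one algorithm. Another planner might cluster observations, learn a likelihood, or hedge between actions. The exact belief update also helps, because it interprets every observation that the agent really receives.

We answer the question for all planners. Let rewards be nonnegative, let $D$ be the horizon, and put

$$N=|A|^D,\qquad \kappa=\min(K,\sqrt N),\qquad F=\frac1\kappa+\frac\kappa N .$$

The table gives the best fraction of the optimal value that can be guaranteed with a finite budget.

| Observation density | Divergence bound | Exact beliefs | Best fraction | Source |
|---|---|---|---|---|
| available | $K<\infty$ | yes | $1$ | Lim et al. [2020] |
| unavailable | $K$ | yes | $(1+o(1))F$ | Theorems 2 and 3 |
| either | none | yes | $(2+o(1))/\sqrt N$ | Theorems 2 and 3 |
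| unavailable | $K$ | no | $\max(1/K,\lvert A\rvert/N)$ | Proposition 2 |

Here $o(1)$ refers to $D\to\infty$ with $|A|$ fixed, but the bounds are also sharp at small sizes. With ten actions, four steps and no divergence bound, the best fraction lies between $1/50.5$ and $1/50.25$. POSS guarantees at most $1/1000$ there.

That some loss is unavoidable follows from a standard indistinguishability argument. The main contribution is the size of the loss, and especially the planner that matches it. Ignoring observations can cost a factor of $N/|A|$. A planner with no way to predict what it will observe can nevertheless reduce this to about $\sqrt N/2$, and no amount of search improves on that in the worst case.

Sections 2 and 3 give definitions and earlier work, and Section 4 describes the planner. Section 5 proves the inequality on which its analysis rests. Section 6 states and proves the matching bounds. Section 7 applies the lower bound to the continuous-observation tiger problem.

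## 2 Preliminaries

**POMDP formulation.** A POMDP consists of Borel state and observation spaces $S$ and $O$, a finite action set $A$, a transition kernel $\mathcal T$, an observation density $\mathcal Z(o|a,s')$, a bounded reward $R$, a discount $\gamma\in(0,1)$ and an initial belief $b_0$. At step $d=0,\dots,D-1$ the agent plays $a_d$, earns $R(s_d,a_d)$ and observes $o_{d+1}$.

The belief $b_d$ is the law of $s_d$ given the history $h=(a_0,o_1,\dots,a_{d-1},o_d)$. We write $hao$ for $h$ followed by $(a,o)$, and $R(b,a)=\mathbb E_{s\sim b}R(s,a)$. The expected discounted return of a policy $\pi$ from $b_0$ is $V^\pi$, and its supremum is $V^*$.

A *plan* is an action sequence $\ell\in A^D$. It *extends* $h$ if it begins with the actions in $h$.

**Divergence bound.** A POMDP has *divergence at most $K$* if the following holds for every plan, every $d<D$ and almost every $o_{1:d}$. When the plan is played, the law of $s_{0:d}$ given $o_{1:d}$ has density at most $K$ with respect to the unconditional law of $s_{0:d}$. This is condition (ii) of Lim et al. [2020], with $K=d_\infty^{\max}$.

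**Generative models and planners.** A call to $G(s,a)$ returns a fresh sample $(s',o,R(s,a))$. A *planner with budget $q$* is a randomized procedure that makes at most $q$ calls during an episode, at any state-action pairs. Its memory and computation are unrestricted. Before step $d$ it receives the real observation and the exact belief $b_d$. It is *likelihood-free* if it cannot evaluate $\mathcal Z$.

Our impossibility results allow the planner to read each $b_d$ in full. Our algorithm only samples from it.

## 3 Additional Related Work

Sunberg and Kochenderfer [2018, Theorem 1] prove that a variant of POMCP with progressive widening converges to QMDP. In their Section 4.4 they argue informally that tree search needs something like an observation model. That theorem and the analysis of POSS are the closest negative results we know, and both concern specific algorithms.

Later guarantees for weighted particle planning keep access to likelihoods [Lim et al., 2023; Kong and Indelman, 2026a]. Other work bounds the loss from a simplified observation model [Lev-Yehudi et al., 2024] or from open-loop simplification [Kong and Indelman, 2026b]. A simulator alone suffices for fully observed problems [Kearns et al., 2002] and for competing with a policy class of bounded complexity [Kearns et al., 1999]. Here the comparison is with all policies.

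Three ingredients below have earlier sources.

- Hiding information in randomly labelled cells is standard in lower bounds for Bayes error estimation and distribution testing [Antos et al., 1999; Paninski, 2008]. Lemma 2 adapts it to planning.
- Reward-proportional selection appears in expectation-maximization for reinforcement learning [Dayan and Hinton, 1997] and in flow networks on trees [Bengio et al., 2021].
- For a single guess, the quadratic relation between sampling the posterior and choosing its mode goes back to Cover and Hart [1967]. See also Barnum and Knill [2002]. Theorem 1 is a weighted, sequential inequality of this type, in which actions control what is observed next.

## 4 Algorithms

*Proportional rollout selection* (PRS) gives each plan a parameter $w_\ell\in[0,1)$ and the weight

$$\theta_\ell=\theta(w_\ell),\qquad \theta(w)=\frac{w^2}{1-w}.$$

At each step it draws a plan, simulates it, and accepts its next action with probability proportional to the return. Simulated observations are discarded. A small bonus $\eta>0$ is added to each reward so that acceptance is never too rare. Write $H_d=\sum_{t=0}^{D-1-d}\gamma^t$.

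> **Algorithm 1: SelectAction**
>
> **Input:** belief $b_d$, past actions, weights $\theta$, bonus $\eta$, trial limit $n$.
>
> **Output:** the action $a_d$.
>
> 1. Among plans that begin with the past actions, draw $\ell$ with probability proportional to $\theta_\ell$.
> 2. Draw $s\sim b_d$ and simulate $\ell_d,\dots,\ell_{D-1}$ with $G$. Let $X=\sum_{t=d}^{D-1}\gamma^{t-d}(r_t+\eta)$.
> 3. With probability $X/((1+\eta)H_d)$, return $\ell_d$.
> 4. If this was the $n$th trial, return $\ell_d$. Otherwise go to line 1.

The weights are chosen once, before the first step. Equal weights suffice when $K\ge\sqrt N$. A smaller $K$ limits how much observations can improve a plan, so plans that look poor at the start can be dropped. Define

$$c=\begin{cases}\dfrac1K+\dfrac{(K-1)^2}{KN},&1<K<\sqrt N,\\[2mm] \dfrac{2}{1+\sqrt N},&\sqrt N\le K\le\infty .\end{cases}\tag{1}$$

> **Algorithm 2: ChooseWeights**
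>
> **Input:** belief $b_0$, bound $K>1$, bonus $\eta$, sample size $n_0$.
>
> **Output:** the weights $\theta$.
>
> 1. If $K\ge\sqrt N$, return equal positive weights.
> 2. For each plan $\ell$, let $\hat B_\ell$ be the mean return, bonus included, of $n_0$ rollouts from $b_0$.
> 3. Put $\mu=(K^2-1)/N$. Find $\beta\ge0$ such that the numbers $w_\ell=\frac c\mu\big(1-\beta/\hat B_\ell\big)_+$ are all below $1$ and $\sum_\ell\theta(w_\ell)=4/\mu$.
> 4. Return $\theta_\ell=\theta(w_\ell)$.

Lemma 1 shows that the threshold $\beta$ exists.

## 5 Proportional Selection

We first study the policy that Algorithm 1 approximates. In this section rewards are nonnegative and no divergence bound is assumed.

Let $h$ be a history at step $d$, and let $\ell$ extend it. Let $B_\ell(h)$ be the expected return, discounted from step $d$, of drawing $s_d$ from the belief at $h$ and playing the rest of $\ell$. Put

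$$\Theta(h)=\sum_{\ell\text{ extends }h}\theta_\ell,\qquad \Phi(h)=\sum_{\ell\text{ extends }h}\theta_\ell B_\ell(h).$$

Define $\Theta(h,a)$ and $\Phi(h,a)$ by restricting the sums to plans with $\ell_d=a$.

The *proportional policy* plays $a$ with probability $\Phi(h,a)/\Phi(h)$, and plays arbitrarily if $\Phi(h)=0$. Its value and action value are $J(h)$ and $J(h,a)$. Symbols without a history refer to the root.

**Theorem 1 (Rollout Inequality).** *Let $\pi$ be any deterministic policy. Let $L$ be the random plan that it ends up playing, and let*

$$u=\sum_{t=0}^{D-1}\gamma^tR(b_t,a_t),\qquad W=\mathbb E_\pi[w_L\,u].$$

*Then*

$$(\Theta+4)\,J\,\Phi\ \ge\ (\Phi+2W)^2.\tag{2}$$

*In particular, if $\Theta>0$ and $\mu=4/\Theta$, then*

$$J\ \ge\ (1-\mu)\frac{\Phi}{\Theta}+\mu W.\tag{3}$$

*Proof.* For a history $h$ at step $d$, let $W(h)$ be the expectation of $w_L\sum_{t\ge d}\gamma^{t-d}R(b_t,a_t)$ when $\pi$ is followed from $h$ on. Here $L$ includes the actions already in $h$. Define $W(h,a)$ in the same way, with $a$ played first.

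We prove by induction from the leaves that, for every $h$,

$$\Phi(h)\le\sqrt{\Theta(h)J(h)\Phi(h)},\qquad \Phi(h)+2W(h)\le\sqrt{(\Theta(h)+4)J(h)\Phi(h)}.\tag{4}$$

At step $D$ we have $J=\Phi=W=0$, so (4) holds.

*Averaging over the observation.* Fix $(h,a)$ and assume (4) one step later. Write $r=R(b_d,a)$, $\vartheta=\Theta(h,a)$ and $\bar w=\mathbb E[w_L\mid h,a]$. Note that $\Theta(hao)=\vartheta$ for every $o$.

The updated belief averages to the predicted state distribution. Hence $B_\ell(h)=r+\gamma\,\mathbb E_oB_\ell(hao)$ when $\ell_d=a$, and

$$\begin{aligned}J(h,a)&=r+\gamma\,\mathbb E_oJ(hao),\\ \Phi(h,a)&=r\vartheta+\gamma\,\mathbb E_o\Phi(hao),\\ W(h,a)&=r\bar w+\gamma\,\mathbb E_oW(hao).\end{aligned}$$

By Cauchy–Schwarz,

$$\sqrt{J(h,a)\Phi(h,a)}\ \ge\ r\sqrt\vartheta+\gamma\,\mathbb E_o\sqrt{J(hao)\Phi(hao)}.\tag{5}$$

Multiplying (5) by $\sqrt\vartheta$ gives the first inequality of (4) with $(h,a)$ in place of $h$.

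For the second, some plan counted in $\vartheta$ has $w_\ell\ge\bar w$. Since $\theta$ is increasing, $\vartheta\ge\bar w^2/(1-\bar w)$. This rearranges to

$$\sqrt{\vartheta(\vartheta+4)}\ge\vartheta+2\bar w.$$

Multiplying (5) by $\sqrt{\vartheta+4}$ now gives the second inequality of (4) for $(h,a)$.

*Averaging over the action.* The definition of the proportional policy gives

$$J(h)\Phi(h)=\sum_aJ(h,a)\Phi(h,a).$$

Use the second inequality for $a=\pi(h)$ and the first for all other actions. Cauchy–Schwarz then yields

$$\begin{aligned}\Phi(h)+2W(h)&\le\sum_a\sqrt{\Theta(h,a)+4\cdot\mathbf 1\{a=\pi(h)\}}\;\sqrt{J(h,a)\Phi(h,a)}\\&\le\sqrt{(\Theta(h)+4)J(h)\Phi(h)}.\end{aligned}$$

Using the first inequality for every action gives the other half of (4). This completes the induction and proves (2).

If $\Phi>0$, then (3) follows from $x^2/y\ge 2x/\Theta-y/\Theta^2$ with $x=\Phi+2W$ and $y=(\Theta+4)\Phi$. If $\Phi=0$, then (2) forces $W=0$ and (3) is immediate. ∎

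The extra term $4$ is carried by only one action at each history. It therefore does not accumulate with depth.

**Corollary 1 (Equal Weights).** *Choose each action with probability proportional to its action value under the uniformly random policy. In every POMDP with nonnegative rewards, the resulting value satisfies*

$$J\ge\frac{2V^*}{1+\sqrt N}.$$

*Proof.* This is the proportional policy for any common value $w_\ell=w\in(0,1)$. Take $w=2/(\sqrt N+2)$. Then $\Theta+4=4w(\sqrt N+1)$ and $W=wV^\pi$. If $\Phi>0$, combine (2) with $(\Phi+2W)^2\ge8\Phi W$ and take the supremum over $\pi$. If $\Phi=0$, then (2) gives $V^*=0$. ∎

## 6 Attainable Performance

### 6.1 The Worst Case of POSS

We begin with a benchmark. POSS puts simulated states in the same belief node only when their observations coincide.

**Proposition 1.** *Let $|A|,D\ge2$ and $\delta\in(0,1/2)$. There is a POMDP with rewards in $[0,1]$ and divergence $1$ on which POSS, at every width, earns the fraction $|A|/((1-\delta)N)$ of $V^*$.*

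*Proof.* The state holds the past actions and a uniformly random code $x\in A^{D-1}$. Observations are uniform noise on $[0,1)$. One first action is safe and leads to a final reward of $1-\delta$. After any other first action, the final reward is $1$ if the remaining actions spell $x$. All other rewards are zero. Thus $V^*=\gamma^{D-1}(1-\delta)$.

Almost surely, each belief node below the root holds a single state. POSS therefore values each unsafe action at exactly $\gamma^{D-1}$ and plays one of them. It never learns anything about $x$, so it earns $\gamma^{D-1}|A|/N$. ∎

### 6.2 The Optimal Fraction

#### Assumptions and Statements

For $K\in[1,\infty]$, let $\mathcal C_K$ be the class of POMDPs satisfying the following conditions.

1. The action set $A$, horizon $D$ and discount $\gamma$ are fixed, with $|A|,D\ge2$.
2. Rewards lie in $[0,1]$.
3. The divergence is at most $K$. For $K=\infty$ this is no restriction.

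**Definition 1 (Attainable fraction).** A fraction $f\le1$ is *attainable* on $\mathcal C_K$ if, for every $\epsilon>0$, some planner with a finite budget earns at least $fV^*-\epsilon$ on every member of $\mathcal C_K$. Let $\alpha(K)$ be the supremum of the fractions attainable by likelihood-free planners. Let $\alpha^{\mathcal Z}(K)$ be the supremum when $\mathcal Z$ may be evaluated freely.

As with the width of POWSS, the budget may depend on $(\epsilon,K,|A|,D,\gamma)$ in any way, but not otherwise on the POMDP. The guarantee of Lim et al. [2020] reads $\alpha^{\mathcal Z}(K)=1$ for finite $K$.

**Theorem 2 (PRS Guarantee).** *Let $K\in(1,\infty]$ and $\epsilon\in(0,1)$. Run PRS with*

$$\eta=\frac{\epsilon}{7D},\qquad n=\Big\lceil\frac2\eta\log\frac D\eta\Big\rceil,\qquad n_0=\Big\lceil\frac1{\eta^4}\log\frac{2N}\eta\Big\rceil .$$

*On every member of $\mathcal C_K$ it earns at least $cV^*-\epsilon$, with $c$ as in (1). It makes at most $D^2n+DNn_0$ calls, and at most $D^2n$ when $K\ge\sqrt N$. Consequently, for all $K\in[1,\infty]$,*

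$$\alpha(K)\ \ge\ \max\Big(\frac1\kappa,\;F-\frac2N\Big).$$

**Theorem 3 (Limit for All Planners).** *Let $K\in[1,\infty]$.*

*(a) If $\kappa$ is an integer power of $|A|$, then $\alpha(K)\le F-1/N$.*

*(b) In all cases, $\alpha(K)\le5/\kappa$.*

*(c) For fixed $|A|$ and $D\to\infty$, we have $\alpha(K)=(1+o(1))F$ uniformly in $K$.*

*All three statements also hold for $\alpha^{\mathcal Z}(\infty)$, with $\kappa=\sqrt N$.*

For even $D$, these results place both $1/\alpha(\infty)$ and $1/\alpha^{\mathcal Z}(\infty)$ in the interval

$$\Big[\frac{\sqrt N}2+\frac14,\ \frac{\sqrt N}2+\frac12\Big].$$

We prove the two theorems in order.

#### Using the Divergence Bound

The belief at a history does not depend on which policy chose its actions. By the divergence bound, $R(b_t,a_t)$ is therefore at most $K$ times the expected reward at step $t$ when $a_0,\dots,a_t$ are played open-loop. There are finitely many plans, so this holds almost surely under any policy. Summing over $t$ gives, in the notation of Theorem 1,

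$$u\le K B_L\quad\text{a.s.}\tag{6}$$

**Lemma 1 (Choice of Weights).** *Let $1<K<\sqrt N$ and let all $\hat B_\ell$ be positive. The threshold $\beta$ in Algorithm 2 exists. With $\hat\lambda=\sum_\ell\theta_\ell\hat B_\ell/\Theta$, it satisfies*

$$cK\beta\le(1-\mu)\hat\lambda .$$

*Proof.* Put $w_\circ=2/(K+1)$. We have $0<\mu<1$, and direct calculation gives

$$N\theta(w_\circ)=\frac4\mu,\qquad c=\frac{1-\mu}K+\mu w_\circ.\tag{7}$$

Set $\theta(w)=\infty$ for $w\ge1$. Then $\sum_\ell\theta(w_\ell)$ is a continuous function of $\beta$ with values in $[0,\infty]$. It vanishes at $\beta=\max_\ell\hat B_\ell$. At $\beta=0$ it is at least $4/\mu$, because $c/\mu\ge w_\circ$. So it equals $4/\mu$ for some $\beta$, and there every $w_\ell<1$.

The map $x\mapsto\theta(\sqrt x)=\sum_{i\ge0}x^{1+i/2}$ is increasing and convex on $[0,1)$. The average of $\theta(w_\ell)$ over all plans is $\theta(w_\circ)$, so Jensen's inequality gives $\sum_\ell w_\ell^2\le Nw_\circ^2$. Since $w\theta(w)=\theta(w)-w^2$,

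$$\sum_\ell\frac{\theta_\ell}\Theta w_\ell=1-\frac{\sum_\ell w_\ell^2}{N\theta(w_\circ)}\ \ge\ w_\circ.$$

Whenever $\theta_\ell>0$ we have $\beta/\hat B_\ell=1-\mu w_\ell/c$. Applying Jensen's inequality to $x\mapsto1/x$, and then (7), gives

$$\frac\beta{\hat\lambda}\le\sum_\ell\frac{\theta_\ell}\Theta\cdot\frac\beta{\hat B_\ell}\le1-\frac{\mu w_\circ}c=\frac{1-\mu}{cK}.\qquad∎$$

*Proof of Theorem 2.* Consider first the exact proportional policy. If $K\ge\sqrt N$, Corollary 1 gives $J\ge cV^*$.

Otherwise suppose that $\hat B_\ell=B_\ell>0$ for all $\ell$. The choice of $w_\ell$ and (6) give

$$\mu W\ge c\,\mathbb E_\pi\Big[u-\beta\frac u{B_L}\Big]\ge cV^\pi-cK\beta .$$

By (3) and Lemma 1,

$$J\ge(1-\mu)\hat\lambda+cV^\pi-cK\beta\ge cV^\pi$$

for every deterministic $\pi$. Appendix A repeats this calculation with the bonus, the estimated returns and the trial limit, and shows that together they cost at most $7\eta D=\epsilon$.

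The call counts are immediate from the algorithms. Both cases of (1) are at least $\max(1/\kappa,F-2/N)$. Finally, $\alpha(1)\ge\alpha(K)$ for all $K>1$, so $\alpha(1)=1$. ∎

#### Hiding the Sensor

Consider a finite family of POMDPs $P_\sigma$ that differ only in their sensors $\mathcal Z_\sigma$. They share a finite state space and a finite observation set $Y$, whose elements we call *signals*. Fix a distribution on $\sigma$.

A *belief-only policy* is a randomized rule, the same for every $\sigma$, that chooses $a_d$ from $(b_0,a_0,\dots,b_d)$. Let $v$ be the supremum over such policies of the value averaged over $\sigma$.

**Lemma 2 (Reduction to Belief-Only Policies).** *For every budget $q$ and $\delta>0$, there are POMDPs $P_{\sigma,\varphi}$ and $P'_{\sigma,\varphi}$, indexed by $\sigma$ and an independent random $\varphi$, with the following properties. Both have observation space $[0,1)$ and the same optimal value as $P_\sigma$.*

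*(a) $P_{\sigma,\varphi}$ has the same divergence as $P_\sigma$. Every likelihood-free planner with budget $q$ has average value at most $v+\delta$ on these POMDPs.*

*(b) Every planner with budget $q$ has average value at most $v+\delta$ on the POMDPs $P'_{\sigma,\varphi}$, even if it knows their observation density.*

*Proof.* Split $[0,1)$ into $M$ equal cells, where $M$ is a multiple of $|Y|$. Let $\varphi$ be a uniformly random labelling of the cells by signals that uses each signal $M/|Y|$ times.

In $P_{\sigma,\varphi}$, a signal $y$ is reported by choosing a uniform cell with label $y$ and then a uniform point in that cell. For $o$ in cell $I$, the observation density is

$$\mathcal Z(o|a,s')=|Y|\,\mathcal Z_\sigma(\varphi(I)\mid a,s').$$

Conditioning on $o$ is the same as conditioning on its signal. Beliefs, divergence and optimal value are therefore unchanged.

(a) Define an *ideal experiment* in which states, signals and beliefs are generated as before, but every real or simulated observation is replaced by an independent uniform point. Apart from the beliefs, everything the planner sees there can be generated from $\mathcal T$, $R$ and private randomness. So in the ideal experiment the planner is a belief-only policy.

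We couple the two experiments one observation at a time. Suppose they agree so far, and that the $t$ observations produced lie in distinct cells. In the real experiment, condition on $\sigma$, the whole past including its signals, and the next state and signal.

The likelihood of these data is the same for every labelling consistent with the $t$ labels used, and is zero for all others. By symmetry, the next observation is equally likely to fall in each unseen cell. It falls in a seen cell with probability at most $t|Y|/M$. Both statements also hold in the ideal experiment. The two observations can therefore be made equal, and placed in an unseen cell, except with probability $t|Y|/M$.

There are at most $q+D$ observations, so the coupling fails with probability at most

$$\frac{(q+D)^2|Y|}{2M}.\tag{8}$$

Returns are bounded, so a large enough $M$ proves (a).

(b) In $P'_{\sigma,\varphi}$, draw the signal and its cell $I$ as part of the transition, and store $I$ in the state. The stored cell starts at a fixed value, is overwritten at each step, and affects no reward or later transition. The observation is uniform on $I$. Its density $M\cdot\mathbf 1\{o\in I\}$ depends on neither $\sigma$ nor $\varphi$.

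Every policy has the same value as in $P_{\sigma,\varphi}$. Each belief is the old belief together with a point mass at the last observed cell. Each answer of $G$ is the old answer together with the cell of its observation. A likelihood-free planner for $P_{\sigma,\varphi}$ can thus simulate any planner for $P'_{\sigma,\varphi}$ with the same budget, and (a) applies. ∎

#### A Hard Family

The basic example has $N/K$ doors, each leading to a lock with $K$ possible codes. Behind one door the code is revealed. An agent that knows the sensor always opens the lock. A belief-only policy must guess either the door or the code, so it succeeds with probability about $K/N+1/K$. To handle all $K$ and $D$, we split the choice of door into two stages and allow the revealed code to be noisy.

Choose integers $D_1,D_3\ge1$ and $D_2\ge0$ with sum $D$, and let $n_i=|A|^{D_i}$ for $i=1,2,3$. Choose an integer $g\in[1,n_2]$ and a real number $k\in[g,gn_3]$. Put

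$$m=\lfloor n_2/g\rfloor,\qquad p=\frac k{gn_3}\in\Big[\frac1{n_3},1\Big].$$

The family is defined as follows.

- **Actions.** The first $D_1$ actions select a *wing*, the next $D_2$ select a *room*, and the last $D_3$ enter a *code*. Fix $g$ disjoint blocks of $m$ rooms each.
- **State.** The state holds the past actions and a fixed hidden pair $(z,x)$. The block $z$ and the code $x$ are independent and uniform.
- **Reward.** The last step pays $1$ if the chosen room lies in block $z$ and the entered code is $x$. All other rewards are zero.
- **Sensor.** The index $\sigma$ consists of a wing $i^*$ and one room $j^*_{z'}$ in each block $z'$, all independent and uniform. Completing the choice of wing $i^*$ produces the signal $z$. In that wing, completing the choice of room $j_z^*$ produces a hint. The hint equals $x$ with probability $p$ and is otherwise uniform on the other codes. All other signals are blank.

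If $D_2=0$, there is one room and one block, and the two signals are sent together.

**Lemma 3 (Value of the Hard Family).** *Every member has divergence at most $k$ and optimal value $V^*=\gamma^{D-1}p$. Every belief-only policy has average value at most $\xi V^*$, where*

$$\xi=\Big(1-\frac1{n_1}\Big)\frac1k+\frac1{n_1m}+\Big(1-\frac1m\Big)\frac g{n_1k}.\tag{9}$$

*Proof.* Given the actions, the pair $(z,x)$ determines the state trajectory. Its posterior takes one of three forms.

1. While all signals are blank, it is the prior.
2. After $z$ is announced and before any hint, $z$ is known and $x$ is uniform.
3. After a hint, $z$ is known, the hinted code has mass $p$, and every other code has mass $(1-p)/(n_3-1)\le p$.

No pair ever has posterior mass above $p$, and each has prior mass $1/(gn_3)$. So the divergence is at most $k$. A plan wins for at most one pair, so no policy wins with probability above $p$. Going to $i^*$, then to $j_z^*$, and entering the hint achieves $p$.

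The three forms also show that the belief is a function of the past actions and signals that does not involve $\sigma$. A belief-only policy therefore picks its wing independently of $(\sigma,z,x)$.

With probability $1-1/n_1$ it misses $i^*$. It then sees only blanks and wins with probability at most $1/(gn_3)$.

Otherwise it learns $z$, but its room is still independent of $j_z^*$ given $z$. It finds that room with probability at most $1/m$, and then wins with probability at most $p$. If it misses the room, it wins with probability at most $1/n_3\le p$.

Its total winning probability is thus at most

$$\Big(1-\frac1{n_1}\Big)\frac1{gn_3}+\frac1{n_1}\Big(\frac pm+\Big(1-\frac1m\Big)\frac1{n_3}\Big)=\xi p.\qquad∎$$

*Proof of Theorem 3.* Fix parameters with $k\le K$. By Lemmas 2(a) and 3, for every likelihood-free planner and every $\delta>0$, there is a member of $\mathcal C_K$ on which the planner earns at most $\xi V^*+\delta$. The value $V^*=\gamma^{D-1}p$ is positive and does not depend on the planner or on $\delta$. Hence $\alpha(K)\le\xi$. Lemma 2(b) gives $\alpha^{\mathcal Z}(\infty)\le\xi$ in the same way.

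When $D_2=0$ we have $g=m=1$, and (9) becomes

$$\xi=\frac1k+\Big(1-\frac1k\Big)\frac1{n_1}.\tag{10}$$

Part (a) is trivial for $\kappa=1$. For any larger power of $|A|$, take $D_2=0$ and $k=n_3=\kappa$. Then $n_1=N/\kappa$ and $\xi=F-1/N$. Appendix B gives the parameters for (b) and (c). ∎

Each $P'_{\sigma,\varphi}$ has finitely many states and hence some finite divergence. The statement about $\alpha^{\mathcal Z}(\infty)$ thus concerns budgets that are chosen without regard to its size. If a continuous state space is preferred, an unobserved and irrelevant uniform coordinate can be added to every example.

### 6.3 The Role of Exact Beliefs and Randomization

The square root in Theorem 2 needs both the exact belief update and a random choice of action.

**Proposition 2.** *(a) If likelihood-free planners receive only $b_0$ and the raw observations, the best attainable fraction on $\mathcal C_K$ is exactly $\max(1/K,|A|/N)$.*

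*(b) With exact beliefs, a rule whose actions are a deterministic function of $\mathcal T$, $R$ and the beliefs guarantees no more than this fraction.*

*Proof.* Take the hard family with $D_1=1$, $D_2=0$ and $k=\min(K,N/|A|)$. Any fixed plan wins with probability $1/n_3=p/k$.

Without updated beliefs, the planner in the ideal experiment of Lemma 2 plays a plan independent of the hidden code. So it attains at most $1/k$. For (b), choose $i^*$ different from the rule's first action. The rule then plays a fixed plan.

It remains to attain the fraction in (a). Estimate every $B_\ell$ to accuracy $\epsilon/4$, with failure probability at most $\epsilon/(2D)$, and play the best-looking plan. This earns at least $\max_\ell B_\ell-\epsilon$.

By (6), $V^*\le K\max_\ell B_\ell$. A deterministic policy can play only the $N/|A|$ plans that begin with its first action. Since rewards are nonnegative, the event $L=\ell$ contributes at most $B_\ell$ to its value. So $V^*\le(N/|A|)\max_\ell B_\ell$ as well. ∎

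Part (b) covers exact QMDP, hindsight optimization and open-loop replanning, with deterministic tie-breaking.

## 7 Example

### 7.1 A Rearranged Tiger Problem

The obstruction already appears in the continuous-observation tiger problem of Lim et al. [2020]. A tiger is equally likely to be behind either of two doors. Opening a door ends the episode and pays $10$, or $-10$ if the tiger is there. Waiting costs $1$ and gives a uniform observation. Listening costs $2$ and gives an observation that is uniform on one half of the unit interval, and that half indicates the tiger's door with probability $0.85$. The horizon is $3$ and $\gamma=0.95$. The divergence is at most $2$.

Consider two sensors, the original and a broken one for which listening gives uniform noise. Their optimal values are $4.65$ and $0$. Take the signal to be the half of the interval. The construction in Lemma 2 then simply permutes $M$ equal subintervals. That lemma uses only boundedness of the rewards, so it applies here.

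### 7.2 Results

A belief-only policy learns nothing until it listens. Its loss relative to the optimum is at least the following.

| Opening moves | Working sensor | Broken sensor | Average with weights $0.3$ and $0.7$ |
|---|---|---|---|
| Open | $4.65$ | $0$ | $1.395$ |
| Listen | $0$ | $2$ | $1.4$ |
| Wait, then listen | $1.23$ | $2.9$ | $2.39$ |
| Wait, then open or wait | $5.65$ | $1$ | $2.39$ |

By Lemma 2, every likelihood-free planner with a finite budget loses more than $1.39$ on the broken sensor or on some rearrangement of the working one.

The cells need not be extremely fine. Returns span less than $23$, so (8) shows that $M=2^{64}$ forces a loss above $1.38$ on every planner that makes at most $10^8$ calls.

## 8 Conclusion

The near-optimality of POWSS cannot be kept without likelihood access, or with a budget independent of the divergence bound. What remains is the fraction $1/\kappa+\kappa/N$, up to lower-order terms, and proportional rollout selection attains it. Up to $K=\sqrt N$, the divergence bound is within a constant factor of the worst-case approximation ratio of likelihood-free planning. Beyond that point the ratio stays near $\sqrt N/2$.

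These are worst-case statements over sensors with no assumed regularity. They do not rule out learning a smooth or low-dimensional observation model, or convergence on a fixed problem at a rate that depends on it. Two questions remain open: where $\alpha(K)$ lies in the interval of length $1/N$ left by our bounds, and how the optimal fraction rises toward $1$ when an approximate likelihood is available.

## Appendix

### A Proof of Theorem 2 (Continued)

In this appendix $B_\ell$, $\Phi$, $J$, $u$ and $W$ refer to the reward $R+\eta$, while $V^\pi$ and $V^*$ refer to $R$. The bonus adds $\eta H_0\le\eta D$ to the value of every policy. Note that $\eta<1/2$.

**Estimated returns.** Suppose $K<\sqrt N$. Each rollout return lies in $[\eta H_0,(1+\eta)H_0]$, so $\hat B_\ell>0$ and $\hat\lambda\le(1+\eta)H_0$. By Hoeffding's inequality and a union bound, except with probability $2Ne^{-2n_0\eta^4}\le\eta$,

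$$|\hat B_\ell-B_\ell|\le\eta^2H_0\le\eta B_\ell\quad\text{for all }\ell.$$

Fix estimates with this property. They are independent of the real episode. We have $\Phi/\Theta\ge\hat\lambda/(1+\eta)$, and (6) gives $u/\hat B_L\le K/(1-\eta)$. Since $\mathbb E_\pi u\ge V^\pi$, inequality (3) and Lemma 1 yield

$$\begin{aligned}J&\ge\frac{(1-\mu)\hat\lambda}{1+\eta}+cV^\pi-\frac{cK\beta}{1-\eta}\\&\ge cV^\pi-\frac{2\eta}{1-\eta^2}\,\hat\lambda\\&\ge cV^\pi-4\eta D.\end{aligned}$$

Taking the supremum over $\pi$ gives $J\ge cV^*-4\eta D$. If $K\ge\sqrt N$, no estimates are used and Corollary 1 gives $J\ge cV^*$.

**Trial limit.** At history $h$, one trial of Algorithm 1 accepts the action $a$ with probability

$$\frac{\Phi(h,a)}{(1+\eta)H_d\,\Theta(h)}.$$

Here $\Theta(h)>0$, because every action played comes from a plan of positive weight. Given acceptance, the action therefore has the law prescribed by the proportional policy.

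Each trial accepts with probability at least $\eta/2$. The probability that all $n$ trials fail at some step is at most $De^{-n\eta/2}\le\eta$. So PRS can be coupled to the proportional policy except with probability $\eta$.

**Total loss.** True returns lie in $[0,D]$. The bonus, the event that the estimates are inaccurate, and the trial limit each cost at most $\eta D$. Together with the term $4\eta D$ above, PRS earns at least $cV^*-7\eta D$. ∎

### B Proof of Theorem 3 (Continued)

Every choice below has $k\le\kappa\le K$.

**Part (b).** Let $e=\lfloor D/2\rfloor$. If $\kappa\le|A|^e$, take $D_2=0$, $D_3=e$ and $k=\kappa$. Then $n_1\ge\kappa$, and (10) gives $\xi\le2/\kappa$.

Otherwise $D=2e+1$. Take

$$D_1=D_3=e,\qquad D_2=1,\qquad g=\lfloor\kappa/|A|^e\rfloor,\qquad k=g|A|^e .$$

Then $k\ge\kappa/2$ and $1\le g\le\sqrt{|A|}$, so $m\ge\lfloor\sqrt{|A|}\rfloor\ge\sqrt{|A|}/2$. By (9),

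$$\xi\le\frac2\kappa+\frac2{\sqrt N}+\frac1{|A|^{2e}}\le\frac5\kappa .$$

**Part (c).** Since $F\ge2/\sqrt N$, Theorem 2 gives $\alpha(K)\ge(1-o(1))F$ uniformly in $K$. Also $\alpha^{\mathcal Z}(\infty)\ge\alpha(\infty)$. It remains to find parameters with $\xi\le(1+o(1))F$.

If $\kappa\le N^{1/3}$, take $D_2=0$, $D_3=\lceil D/3\rceil$ and $k=\kappa$. By (10),

$$\xi\le\frac1\kappa+\frac{|A|}{N^{2/3}}\le\big(1+|A|N^{-1/3}\big)F.$$

If $\kappa>N^{1/3}$, let $j=\lfloor D/12\rfloor$ and take

$$D_2=2j,\qquad D_3=\lfloor\log_{|A|}\kappa\rfloor-j,\qquad g=\lfloor\kappa/n_3\rfloor,\qquad k=gn_3,$$

with $D_1=D-D_2-D_3$. These choices are admissible for large $D$. They satisfy

$$|A|^j\le g<|A|^{j+1},\qquad m\ge|A|^{j-1},\qquad n_1\ge\sqrt N\,|A|^{-j}.$$

Since $g$ and $m$ tend to infinity uniformly in $\kappa$, we have

$$k=(1-o(1))\kappa,\qquad \frac1{n_1m}=(1+o(1))\frac g{n_1n_2}=(1+o(1))\frac kN .$$

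Finally, $g/n_1\le|A|^{2j+1}/\sqrt N=o(1)$, so the last term of (9) is $o(1/k)$. Hence $\xi\le(1+o(1))(1/\kappa+\kappa/N)$. ∎
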